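\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}^n_R}
\newcommand{\cG}{\mathcal{G}_\kappa}
\newcommand{\cS}{\mathcal{S}_\kappa}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Measure for measure:\\ Localization via paired comparisons in an unknown norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a user tells us which of two random items is closer to an ideal point $x\in\R^n$, but measures distance in a norm that we do not know. For the Euclidean norm, Massimino and Davenport showed that about $nR/\epsilon$ Gaussian comparisons locate $x$ to within $\epsilon$ in a ball of radius $R$. We show that in high dimension, not knowing the norm squares this number. For every smooth and strongly convex norm, a single linear least-squares problem locates $x$ from $O((nR/\epsilon)^2)$ of the same comparisons, and it tolerates noise with an unknown link function. This order is optimal when $R/\epsilon$ is polynomial in $n$, even if exact distances are observed. In contrast, estimating the norm, or ruling out wrong locations by consistency with the answers, takes exponentially many comparisons. Finally, we show that in fixed dimension the minimax error from $m$ noise-free comparisons is of order $m^{-(n+3)/(2n+2)}$, with or without smoothness.
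\end{abstract}

\section{Introduction}

We study the problem of locating a point $x\in\R^n$ from inequalities
\[
N(p_i-x)<N(q_i-x),\qquad i=1,\dots,m,
\]
in which the landmarks $p_i,q_i$ are known but the norm $N$ is not.

The motivating example is the ideal point model of preference \cite{coombs}. Here $x$ describes the item that a user would like best, and $N$ describes how the user trades one kind of defect against another. There is little reason to expect these trade-offs to be Euclidean, and psychologists have long used other norms to describe them \cite{shepard}. Often, however, we only want to know what the user likes best. The norm is then an infinite-dimensional nuisance, and we would like to avoid learning it.

\subsection{Main results}

Our question is how many \emph{more} random comparisons we need when the norm is unknown. We keep the Gaussian items of Massimino and Davenport \cite{md}, including their choice of variance. For the Euclidean norm they showed that $nR/\epsilon$ comparisons suffice, up to logarithms, and that any point consistent with the answers is a good estimate.

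With an unknown norm, consistency is of little use. Until $m$ is exponential in $n$, a whole ball of radius proportional to $R$ can be consistent with the answers (Proposition~\ref{prop:consistent}). Nevertheless, $x$ can be estimated. A comparison does not change when both items are dilated about $x$, and integration by parts turns this invariance into moment equations that are \emph{linear} in $x$ and do not involve $N$. Our main technical step shows that $n+1$ explicit equations of this kind are well conditioned for all smooth and strongly convex norms. Solving them locates $x$ from
\[
m\asymp (nR/\epsilon)^2
\]
comparisons (Theorem~\ref{thm:upper}). When $R/\epsilon$ is polynomial in $n$ this order cannot be improved, even by changing the variance or observing exact distances (Theorem~\ref{thm:lower}).

We then fix $n$ and let $m$ grow. In this regime we drop the smoothness and strong convexity assumptions, and we find that the minimax error is of order
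\[
R\,m^{-\frac12-\frac1{n+1}},
\]
with no logarithmic gap (Theorems~\ref{thm:fixedupper} and~\ref{thm:fixedlower}). This is faster than $m^{-1/2}$ in every dimension, although the norm itself cannot be estimated faster than $m^{-2/(n+1)}$.

\subsection{Related work}

Localization from comparisons is also called ordinal external unfolding; see \cite{abk} for its Euclidean theory. The work closest to ours allows an unknown \emph{Mahalanobis} norm. Xu and Davenport \cite{xd} introduced this problem and proposed algorithms for it. Canal, Mason, Vinayak and Nowak \cite{canal} proved identifiability, prediction and recovery guarantees, with a sample size that scales as $n^2$ for one user, up to logarithms. Wang, So and Vinayak \cite{wsv} studied many users with few comparisons each. These analyses rely on comparisons being linear in a lifted parameter of dimension $O(n^2)$, which is not the case for general norms. We obtain the same $n^2$ dependence for an infinite-dimensional class that contains the well-conditioned Mahalanobis norms. Our noise model differs from that of \cite{canal}: it depends on a ratio of distances, through a link that need not be known.

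If comparisons can be chosen \emph{adaptively}, finding $x$ is a convex optimization problem with a comparison oracle \cite{jnr,sx}. Those methods need control of the queries, whereas here all items are drawn in advance. We are not aware of earlier rates for a general unknown norm in this setting.

Several of our tools have a long history. Integrating by parts against the design density is the idea behind average derivative estimation \cite{stoker86}, which Stoker also used to test constraints such as homogeneity \cite{stoker89}. Related Gaussian identities handle unknown links in one-bit sensing \cite{pv}. Here the center of homogeneity is itself the unknown. The variance reduction in Section~\ref{sec:fixed} is the control variate method of Monte Carlo integration \cite{bakhvalov}. The exponent $(n+3)/(2n+2)$ is known from a different problem, estimating the volume of a convex set from uniform samples \cite{gayraud,br}. The random polynomial in the proof of Theorem~\ref{thm:lower} is the spherical spin glass Hamiltonian \cite{cs}.

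\section{A randomized observation model}\label{sec:model}

Let $n\ge2$. We write $\norm{\cdot}$ for the Euclidean or operator norm and $\ball$ for the Euclidean ball of radius $R$. For $\kappa\ge1$, let $\cG$ be the set of convex, positively homogeneous functions $N$ with
\[
\norm z\le N(z)\le\sqrt\kappa\,\norm z .
\]
Every norm lies in some $\cG$ after rescaling, which does not affect comparisons. Let $\cS$ be the set of $N\in\cG$ for which $N^2-\norm{\cdot}^2$ and $\kappa\norm{\cdot}^2-N^2$ are both convex. Equivalently, $N^2$ has a Lipschitz gradient and
\begin{equation}\label{eq:hess}
I\preceq\tfrac12\nabla^2(N^2)\preceq\kappa I\quad\text{almost everywhere}.
\end{equation}
The Mahalanobis case is that of a constant Hessian. Our upper bounds do not require $N(-z)=N(z)$, while our lower bounds use only genuine norms.

As in \cite{md}, we assume that $x\in\ball$ and draw all items $p_i,q_i$ independently from $\mathcal N(0,\sigma^2I)$ with $\sigma^2=2R^2/n$. We choose units so that
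\[
\sigma=1,\qquad R=\sqrt{n/2}.
\]
In the noise-free setting we observe $Y_i=\sign(N(q_i-x)-N(p_i-x))$. More generally, we allow i.i.d.\ triples $(p_i,q_i,Y_i)$ with $Y_i\in\{\pm1\}$ and
\begin{equation}\label{eq:model}
\E[Y\mid p,q]=\Lambda(D),\qquad D:=\log\frac{N(q-x)}{N(p-x)},
\end{equation}
where $\Lambda:\R\to[-1,1]$ is odd, nondecreasing and unknown. This includes random flips and the Bradley--Terry rule whose weights are a negative power of the distance. We set $\beta:=\E|\Lambda(D)|$, so that an answer is wrong with probability $(1-\beta)/2$.

Positive constants $c,C$ may change from line to line. They depend only on $\kappa$, except in Section~\ref{sec:fixed} and Lemma~\ref{lem:ties}, where they may also depend on $n$.

We first show that the consistency argument of \cite{md} does not extend to this model.

\begin{proposition}\label{prop:consistent}
Let $\kappa>1$. With probability at least $1-Cm^2e^{-cn}$, for every $y$ with $\norm y\le cR$ there is a norm $N\in\cS$ such that $N(p-y)=\kappa^{1/4}\norm p$ for all $2m$ items $p$.
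\end{proposition}

Thus every such $y$ explains all the answers of a Euclidean user at the origin. In particular, no accurate guarantee can hold for all users simultaneously unless $m$ is exponential in $n$.

\begin{proof}
We use the distance $\rho$ between lines and the bumps $\chi_{e,\ell}$ of Appendix~\ref{sec:app}. By Gaussian concentration and a union bound, with the stated probability all items have length at least $\sqrt n/2$ and are pairwise at $\rho$-distance at least $1$. If $c$ is small, then by \eqref{eq:turn} the vectors $p-y$ are pairwise at $\rho$-distance more than $1/2$. The bumps $\chi_{p-y,1/12}$ then have disjoint supports. Put
\[
U=\sum_p\chi_{p-y,1/12}\,\log\frac{\norm p}{\norm{p-y}},\qquad N(z)=\kappa^{1/4}\norm z\,e^{U(z)}.
\]
The coefficients are at most $C\norm y/R$ in absolute value, so $N\in\cS$ by Lemma~\ref{lem:perturb}.
\end{proof}

The following identity takes the place of consistency. For a test function $\psi(p,q)$, either a polynomial or smooth with compact support, define
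\begin{align*}
b_\psi&:=(p+q)\,\psi-\nabla_p\psi-\nabla_q\psi,\\
f_\psi&:=(\norm p^2+\norm q^2-2n)\,\psi-p^T\nabla_p\psi-q^T\nabla_q\psi .
\end{align*}

\begin{lemma}\label{lem:identity}
For every $N\in\cG$, every $\Lambda$ and every test function, $\E[Yb_\psi]^Tx=\E[Yf_\psi]$.
\end{lemma}
\begin{proof}
Write $P=(p,q)$ and $X=(x,x)$, and let $\phi$ be the standard Gaussian density. The bounded function $F(P)=\E[Y\mid P]$ satisfies $F(X+t(P-X))=F(P)$ for $t>0$. By a change of variables,
\[
\int F(P)\,t^{2n}\,(\psi\phi)(X+t(P-X))\,dP
\]
does not depend on $t$. Its derivative at $t=1$ is
\[
\E\bigl[Y\bigl(2n\psi+(P-X)^T(\nabla\psi-P\psi)\bigr)\bigr]=\E\bigl[Y(b_\psi^Tx-f_\psi)\bigr].\qedhere
\]
\end{proof}

\section{Estimation algorithm and guarantees in high dimension}\label{sec:high}

\subsection{A least-squares estimator}

For a pair $(p,q)$ put
\[
a=p-q,\quad s=p+q,\quad\tau=\tfrac12(\norm p^2-\norm q^2),\quad\nu=\norm p^2+\norm q^2-2n .
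\]
The Euclidean bisector of $p$ and $q$ has normal $a$ and offset $\tau$. It no longer determines the answer, but its coefficients make good test functions. Taking for $\psi$ the $n+1$ entries of $(a,\tau/\sqrt n)$ gives
\[
B_i=Y_i\begin{bmatrix}a_is_i^T\\ (\tau_is_i-a_i)^T/\sqrt n\end{bmatrix},\qquad
f_i=Y_i\begin{bmatrix}(\nu_i-1)a_i\\ (\nu_i-2)\tau_i/\sqrt n\end{bmatrix}.
\]
Let $\widehat B,\widehat f$ be their averages over $i\le m$, and let $B,f$ be their expectations. Lemma~\ref{lem:identity} says that $Bx=f$, so we set
\begin{equation}\label{eq:ls}
\widehat x=\argmin_{w\in\R^n}\norm{\widehat Bw-\widehat f}.
\end{equation}
For $m\ge n$ this takes $O(mn^2)$ operations. It uses no knowledge of $N$, $\kappa$ or $\Lambda$.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\kappa$, with the following property. Fix $x\in\ball$, $N\in\cS$ and $\Lambda$, and suppose that $\beta^2n\ge C$. If $0<\epsilon\le R$ and
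\begin{equation}\label{eq:m}
m\ge\frac C{\beta^2}\Bigl(\frac{nR}\epsilon\Bigr)^2,
\end{equation}
then the estimate \eqref{eq:ls} satisfies $\norm{\widehat x-x}\le\epsilon$ with probability at least $9/10$.
\end{theorem}

The usual median device reduces the failure probability to $\eta$ at the cost of a factor $O(\log(1/\eta))$ in $m$. Without noise, the condition $\beta^2n\ge C$ excludes only finitely many dimensions, and these are covered by the estimator of Theorem~\ref{thm:fixedupper}.

The class $\cS$ cannot be replaced by $\cG$ here. Consider the norm $|z_1|+\norm{(z_2,\dots,z_n)}$, which lies in $\mathcal G_2$. With probability at least $1-2me^{-n/16}$ every item has first coordinate below $R/2$. In that case all users $(t,0,\dots,0)$ with $R/2\le t\le R$ give the same noise-free answers, even though the norm is known.

The theorem rests on the next lemma. The square block of $B$ is not symmetric in general, and convexity gives it no evident sign. We integrate by parts a second time, along the level sets of $N$, which produces their curvature. The last row of $B$ absorbs the resulting correction.

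\begin{lemma}\label{lem:cond}
Let $n\ge10$, $x\in\ball$ and $N\in\cS$. For every $\Lambda$ and every unit vector $\theta$,
\[
\norm{B\theta}\ge\frac{c\beta}{\sqrt n}-\frac Cn .
\]
\end{lemma}
\begin{proof}
Write $z=p-x$ and $h(p)=\log N(z)$, so that $D=h(q)-h(p)$. Differentiating $\pr[h\le t]=\int_{N(u)\le1}e^{nt}\phi(x+e^tu)\,du$ shows that $h$ has density
\begin{equation}\label{eq:density}
\E\bigl[1_{h\le t}\,(n-z^Tp)\bigr]\le\sqrt{2n+\norm x^2}\le2\sqrt n .
\end{equation}
In particular $D$ has a density. If we convolve $\Lambda$ with a Gaussian whose variance tends to zero, then $B$ and $\beta$ converge to their original values. We may therefore assume that $\Lambda$ is smooth with bounded derivatives.

For a function $Z(p,q)$ write $\av Z=\E[\Lambda'(D)Z]$. The weight $\Lambda'(D)$ is nonnegative and symmetric in $p,q$. Since $\int\Lambda'\le2$, integrating out $q$ with \eqref{eq:density} gives
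\begin{equation}\label{eq:dom}
\av Z\le4\sqrt n\,\E Z\qquad\text{if $Z\ge0$ depends only on $p$}.
\end{equation}
By \eqref{eq:hess}, $\norm{\nabla h}\le C/\norm z$ and $\norm{\nabla^2h}\le C/\norm z^2$. Since $n\ge10$, these singularities contribute no boundary terms in the integrations by parts below. Define
\[
g=\theta^T\nabla h,\qquad\lambda=\E g,\qquad\Delta=g(p)-g(q),\qquad S=z^Tp-(n-1),
\]
where a function without an argument is evaluated at $p$. Lemma~\ref{lem:gauss} and Gaussian moment bounds give
\begin{equation}\label{eq:moments}
|\lambda|\le C/\sqrt n,\qquad\norm{g-\lambda}_{L^4}\le C/n,\qquad\norm S_{L^4}\le C\sqrt n .
\end{equation}

\paragraph{A combination of the rows.}
Let $\psi_0(p)=\theta^Tp-\lambda S$ and $\psi=\psi_0(p)-\psi_0(q)$. Then $\psi=v^T(a,\tau/\sqrt n)$ with $v=(\theta+\lambda x,\,-2\lambda\sqrt n)$, and $\norm v\le C$. Gaussian integration by parts and symmetry give
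\begin{equation}\label{eq:rows}
v^TB\theta=\E[\Lambda(D)\,\theta^Tb_\psi]
=\E\bigl[\psi\,\theta^T(\nabla_p+\nabla_q)\Lambda(D)\bigr]
=-\av{\psi\Delta}=-2\av{\psi_0\Delta}.
\end{equation}

\paragraph{Integration along level sets.}
Consider the vector field $V=\theta-gz$. Euler's identities $z^T\nabla h=1$ and $z^T\nabla g=-g$ imply that
\[
V^T\nabla h=0,\qquad V^Tp-\operatorname{div}V=\theta^Tp-gS .
\]
By the first relation, the derivative of $\Lambda'(D)$ along $V$ vanishes. Integrating by parts in $p$ therefore gives
\[
\av{(\theta^Tp-gS)\Delta}=\av\omega,\qquad\omega:=V^T\nabla g .
\]
Together with \eqref{eq:rows}, this yields
\begin{equation}\label{eq:key}
-\tfrac12v^TB\theta=\av\omega+\av{(g-\lambda)S\Delta}.
\end{equation}
Note that $\av{\Delta^2}\le4\av{(g-\lambda)^2}$. By Cauchy--Schwarz, \eqref{eq:dom} and \eqref{eq:moments}, the last term in \eqref{eq:key} has absolute value at most
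\begin{equation}\label{eq:error}
\av{(g-\lambda)^2S^2}^{1/2}\av{\Delta^2}^{1/2}\le C\,(n^{-1/2})^{1/2}(n^{-3/2})^{1/2}=C/n .
\end{equation}

\paragraph{The curvature term.}
Let $z_\perp$ be the component of $z$ orthogonal to $\theta$. The distance from $\theta$ to the line through $z$ is $\norm{z_\perp}/\norm z$, so $\norm V\ge\norm{z_\perp}/\norm z$. Using $(\nabla^2N)z=0$, $V^T\nabla N=0$ and \eqref{eq:hess}, we find
\[
\omega=\theta^T(\nabla^2h)\theta+g^2=\frac{\theta^T(\nabla^2N)\theta}N=\frac{V^T(\nabla^2N)V}N
=\frac{V^T\nabla^2(N^2)V}{2N^2}\ge\frac{\norm{z_\perp}^2}{\kappa\norm z^4}.
\]
Hence $\omega\ge0$, and $\omega\ge c/(\sqrt n\norm z)$ on the event $\Omega=\{\norm{z_\perp}\ge\sqrt n/2,\ \norm z\le2\sqrt n\}$. Lemma~\ref{lem:gauss}(ii) and chi-square tail bounds give $\pr[\Omega^c]\le Ce^{-cn}$. It follows from \eqref{eq:dom} and Cauchy--Schwarz that $\av{1_{\Omega^c}/\norm z}\le Ce^{-cn}$. On the other hand, $\E\Lambda(D)=0$, so Lemma~\ref{lem:gauss}(i) with $r=1$ gives
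\[
\beta=\E|\Lambda(D)|\le C\av{\norm{\nabla D}}\le C\av{1/\norm z}.
\]
Thus $\av\omega\ge c\beta/\sqrt n-Ce^{-cn}$. Combining this with \eqref{eq:key}, \eqref{eq:error} and $\norm v\le C$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\beta^2n\ge C$, Lemma~\ref{lem:cond} shows that the smallest singular value of $B$ is at least $c\beta/\sqrt n$.

For unit vectors $u,\theta\in\R^n$, the variable $Y(u^Ta)(s^T\theta)$ is sub-exponential with an absolute constant. Since $m\ge n$, Bernstein's inequality and a union bound over two $1/4$-nets of size $9^n$ (see \cite{vershynin}) bound the square block of $\widehat B-B$ by $C\sqrt{n/m}$ with probability $0.99$. The last row of $B_i$ has expected squared length at most $Cn$, so Chebyshev's inequality gives the same bound for the last row of $\widehat B-B$. Since $m\ge Cn^2/\beta^2$, the smallest singular value of $\widehat B$ is at least $c\beta/\sqrt n$ with probability $0.98$.

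By Lemma~\ref{lem:identity}, the independent vectors $f_i-B_ix$ have mean zero. Each of $\norm a$, $\tau$, $\nu$, $s^Tx$ and $a^Tx$ has $L^4$ norm at most $C\sqrt n$, so $\E\norm{f_i-B_ix}^2\le Cn^2$. Hence $\norm{\widehat f-\widehat Bx}\le Cn/\sqrt m$ with probability $0.99$. On these events,
\[
\norm{\widehat x-x}=\norm{\widehat B^\dagger(\widehat f-\widehat Bx)}\le\frac{C\sqrt n}\beta\cdot\frac n{\sqrt m}\le\frac{CRn}{\beta\sqrt m},
\]
which is at most $\epsilon$ if the constant in \eqref{eq:m} is large enough.
\end{proof}

\subsection{Optimality}

The estimator \eqref{eq:ls} uses only a few moments of one-bit data. We now show that the full data do no better, even without quantization.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, let $k\ge2$ be even, and suppose that $1\le m\le\frac1{100}(n/4k)^{k/2}$. Draw $2m$ items independently from any rotation-invariant distribution with no atom at the origin. For every estimator that is given the items $p$ and all the distances $N(p-x)$, there are $x\in\ball$ and a norm $N\in\cS$ such that, with probability at least $1/2$,
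\[
\norm{\widehat x-x}\ge cR\min\Bigl\{1,\frac n{k^3\sqrt m}\Bigr\}.
\]
\end{theorem}

Fix $A>0$ and take $k>4A+4$. Theorems~\ref{thm:upper} and~\ref{thm:lower} then show that for large $n$ and $n^{-A}\le\epsilon/R\le c$, the number of noise-free comparisons required is $\Theta((nR/\epsilon)^2)$, with constants depending only on $\kappa$ and $A$. Taking $k\asymp\log m$ shows that the error of \eqref{eq:ls} remains optimal within a factor $O(\log^3m)$ for $m\le e^{cn}$.

The proof hides a movement of $x$ by shearing the norm. A random perturbation of the norm then masks what is left, in nearly the same way as independent noise would.

\begin{proof}
Put $d=n-1$; the hypothesis forces $d\ge10$. Let $\gamma\in(0,1)$ be small in terms of $\kappa$.

\paragraph{A random norm.}
Let $G$ be an order-$k$ tensor on $\R^d$ with independent standard normal entries, and let $H(w)=G(w,\dots,w)$. Then $\E H(u)H(u')=(u^Tu')^k$. Let $\norm G$ be the maximum of $|G(u_1,\dots,u_k)|$ over unit vectors. It is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $(1+4k)^{kd}$ points. Hence $\norm G\le Ck\sqrt d$ with probability $0.99$, and in that case we call $G$ \emph{good}. Define
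\[
\alpha=\frac\gamma{k^3\sqrt d},\qquad Q(w)=\norm w^2\exp\bigl(\alpha H(w)/\norm w^k\bigr).
\]
On the unit sphere, the exponent and its first two derivatives are bounded by $Ck^2\alpha\norm G$. For good $G$, Lemma~\ref{lem:perturb} therefore gives $\norm{\frac12\nabla^2Q-I}\le C\gamma$.

Write points of $\R^n$ as $(t,w)\in\R\times\R^d$. For $\theta\in\R^d$ with $\norm\theta\le\gamma$, set
\[
x_\theta=\tfrac R2(1,\theta),\qquad N_\theta(t,w)^2=\sqrt\kappa\,\bigl(t^2+Q(w-t\theta)\bigr).
\]
Then $x_\theta\in\ball$. For good $G$ we have $\frac12\nabla^2(N_\theta^2)=\sqrt\kappa\,(I+O(\gamma))$, so $N_\theta\in\cS$. It is symmetric because $k$ is even. For an item $(t_j,w_j)$,
\[
N_\theta\bigl((t_j,w_j)-x_\theta\bigr)^2=\sqrt\kappa\,\bigl((t_j-R/2)^2+Q(w_j-t_j\theta)\bigr).
\]
Given the items, observing the distances is thus equivalent to observing
\[
L_j=\log Q(w_j-t_j\theta)=\mu_j(\theta)+\alpha H(u_j),\qquad j\le2m,
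\]
where $\mu_j(\theta)=\log\norm{w_j-t_j\theta}^2$ and $u_j$ is the unit vector along $w_j-t_j\theta$. Both $u_j$ and $\mu_j(\theta)-\mu_j(0)$ depend only on the direction of the item. We may therefore compute their moments as if the items were standard Gaussian.

\paragraph{Comparison with independent noise.}
Given the items, and with $G$ unconditioned, $L\sim\mathcal N(\mu(\theta),\alpha^2\Sigma)$ where $\Sigma_{jl}=(u_j^Tu_l)^k$. We can represent $u_j$ as $Tv_j/\norm{Tv_j}$, with independent uniform unit vectors $v_j$ and $T=(I+\theta\theta^T)^{1/2}$. Then $|u_j^Tu_l|\le|v_j^TTu_l|$ and $\norm{Tu_l}^2\le2$. For $j\ne l$ this gives
\[
\E(u_j^Tu_l)^{2k}\le2^k\,\frac{(2k-1)!!}{d^k}\le\Bigl(\frac{4k}n\Bigr)^k,
\]
so $\E\norm{\Sigma-I}_F\le2m(4k/n)^{k/2}\le0.02$. By Pinsker's inequality, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $2\norm{\Sigma-I}_F$. Thus the joint law of the items and $L$ is within $0.04$ of the law $P_\theta$ obtained by replacing $\Sigma$ with $I$.

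\paragraph{Fano's inequality.}
We have
\[
\mu_j(\theta)-\mu_j(0)=-2\int_0^1\frac{t_j\,\theta^T(w_j-yt_j\theta)}{\norm{w_j-yt_j\theta}^2}\,dy .
\]
Apply H\"older's inequality with exponents $8,8,4$ to the three factors, and use Lemma~\ref{lem:gauss}(ii) conditionally on $t_j$. This bounds the $L^2$ norm of the difference by $C\norm\theta/d$. Consequently,
\[
\mathrm{KL}(P_\theta\,\|\,P_0)\le\frac{Cm\norm\theta^2}{\alpha^2d^2}\le\frac{Cmk^6\norm\theta^2}d .
\]
This is at most $d/10$ whenever $\norm\theta\le r:=\min\{\gamma,\,cd/(k^3\sqrt m)\}$. The ball of radius $r$ contains $2^d$ points at mutual distance at least $r/2$. Draw $\theta$ uniformly from them. Fano's inequality \cite{tsybakov} shows that under $P_\theta$ we have $\norm{\widehat x-x_\theta}\ge Rr/8$ with probability at least
\[
1-\frac{d/10+\log2}{d\log2}\ge\frac34 .
\]
Under the true law, this event occurs and $G$ is good with probability at least $0.7$. The conclusion follows for some fixed $\theta$ and good $G$.
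\end{proof}

\section{Guarantees in fixed dimension}\label{sec:fixed}

We now consider noise-free comparisons with $n$ fixed and $m$ large. Constants in this section depend on $n$ and $\kappa$.

\subsection{Variance reduction}

\begin{theorem}\label{thm:fixedupper}
For all $n,m\ge2$ and $\kappa\ge1$ there is an estimator such that, for every $x\in\ball$ and $N\in\cG$,
\[
\bigl(\E\norm{\widehat x-x}^2\bigr)^{1/2}\le CR\,m^{-\frac{n+3}{2n+2}}.
\]
\end{theorem}

This covers all norms, including polyhedral ones. The idea is that a rough fit predicts most of the answers, so that only its mistakes contribute variance to the moment equations. Write $F_{x,N}(p,q)=\sign(N(q-x)-N(p-x))$. We give $\cG$ the uniform distance on the unit sphere, which makes $\ball\times\cG$ compact. We will need two lemmas.

\begin{lemma}\label{lem:tests}
There are smooth compactly supported $\psi_1,\dots,\psi_J$, depending only on $n$ and $\kappa$, such that for all $(x,N)\in\ball\times\cG$ the matrix $B$ with rows $\E[F_{x,N}\,b_{\psi_j}]^T$ satisfies $\norm{B\theta}\ge c\norm\theta$ for all $\theta$.
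\end{lemma}
\begin{proof}
Fix $(x,N)$ and a unit vector $\theta$, and write $F=F_{x,N}$. We have
\[
\theta^T\E[Fb_\psi]=-\int F\;\theta^T(\nabla_p+\nabla_q)(\psi\phi).
\]
If this vanished for all compactly supported $\psi$, then $F$ would be invariant almost everywhere under translation by $(\theta,\theta)$. But $F=-1$ near $(x-\theta,x)$ and $F=1$ near $(x,x+\theta)$. So some $\psi$ gives a nonzero value. By Lemma~\ref{lem:ties}, this value stays bounded away from zero on a neighborhood of $(x,N,\theta)$. Finitely many such neighborhoods cover the compact set of triples.
\end{proof}

\begin{lemma}\label{lem:pilot}
From $m$ comparisons one can construct a predictor $\widetilde F$ whose probability of error $e(\widetilde F)$ on a fresh pair satisfies $\E\,e(\widetilde F)\le Cm^{-2/(n+1)}$.
\end{lemma}
\begin{proof}
Bronshtein's theorem \cite{bronshtein} states that the compact convex subsets of a fixed ball in $\R^n$ have a Hausdorff $\delta$-net of size at most $\exp(C\delta^{-(n-1)/2})$. Elements of $\cG$ are support functions of such sets, and their uniform distance is the Hausdorff distance. So $\ball\times\cG$ has a $\delta$-net whose size $M$ satisfies $\log M\le C\delta^{-(n-1)/2}$. By Lemma~\ref{lem:ties}, one of the corresponding predictors has $e\le C\delta$.

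Let $\widetilde F$ minimize the empirical error $\widehat e$ over the net. For each predictor, $m\widehat e$ is binomial, which gives $\E\exp(m(e/2-\widehat e))\le1$. By Jensen's inequality, $\E\max(e/2-\widehat e)\le(\log M)/m$. Therefore
\[
\E\,e(\widetilde F)\le2\min e+\frac{2\log M}m\le C\delta+\frac{C\delta^{-(n-1)/2}}m .
\]
Take $\delta=m^{-2/(n+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixedupper}]
We may assume that $m$ is even. Construct $\widetilde F$ from the first half of the data. For a bounded function $Z(p,q)$, estimate $\E[YZ]$ by
\[
\int\widetilde FZ\,\phi+\frac2m\sum_{i>m/2}\bigl(Y_i-\widetilde F(p_i,q_i)\bigr)Z(p_i,q_i).
\]
Given the first half, this is unbiased and has variance at most $8\norm Z_\infty^2\,e(\widetilde F)/m$. Apply it to each entry of the system $Bx=f$ given by Lemmas~\ref{lem:identity} and~\ref{lem:tests}. By Lemma~\ref{lem:pilot}, the resulting estimates satisfy
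\[
\E\,\mathcal E^2\le Cm^{-1-2/(n+1)},\qquad\mathcal E:=R\norm{\widehat B-B}+\norm{\widehat f-f}.
\]
Let $\widehat x$ minimize $\norm{\widehat Bw-\widehat f}$ over $w\in\ball$. Then
\[
c\norm{\widehat x-x}\le\norm{B\widehat x-f}\le\norm{\widehat B\widehat x-\widehat f}+\mathcal E\le\norm{\widehat Bx-\widehat f}+\mathcal E\le2\mathcal E.\qedhere
\]
\end{proof}

\subsection{Optimality}

This rate cannot be improved, even for smooth norms that are nearly Euclidean.

\begin{theorem}\label{thm:fixedlower}
Let $n\ge2$ and $\kappa>1$, and let $m$ be sufficiently large. For every estimator there are $x\in\ball$ and a norm $N\in\cS$ such that, with probability at least $1/4$,
\[
\norm{\widehat x-x}\ge cR\,m^{-\frac{n+3}{2n+2}}.
\]
\end{theorem}

We again use a random norm as noise. At the critical scale, a positive fraction of the informative comparisons share part of this noise with another one. We control the dependence by showing that the graph it defines is subcritical.

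\begin{proof}
Let $\gamma\le1/2$ and then $\zeta$ be small constants. Until the last step, the constants $C$ do not depend on $\zeta$. Define $\ell,\delta,\epsilon$ by
\[
\delta=\gamma\ell^2,\qquad m\delta\ell^{n-1}=\zeta,\qquad\epsilon=\zeta\sqrt{\delta/m}.
\]
Then $\epsilon\asymp m^{-(n+3)/(2n+2)}$, and $\epsilon\le\delta$ for large $m$. Take a maximal $\ell$-separated set of directions $\{e_\alpha\}$ for the distance $\rho$. For coefficients $\xi_\alpha\in[-1,1]$, put
\[
N_\xi(z)=\kappa^{1/4}\norm z\exp\Bigl(\delta\sum_\alpha\xi_\alpha\chi_{e_\alpha,\ell}(z)\Bigr).
\]
At most $C$ bumps overlap at any point, so $N_\xi$ is a norm in $\cS$ by Lemma~\ref{lem:perturb} if $\gamma$ is small. Draw the $\xi_\alpha$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$. The square root of this density has a derivative of squared $L^2$ norm $\pi^2/4$. Hence the Hellinger affinity between the density and its translate by $\Delta$ is at least $1-2\Delta^2$.

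We compare the hypotheses $x^0=0$ and $x^1=(\epsilon,0,\dots,0)$. By Le Cam's two-point method \cite{tsybakov}, it suffices to show that the two laws of the data, averaged over $\xi$, are within $1/2$ in total variation.

\paragraph{Active comparisons.}
Call comparison $i$ \emph{active} if
\[
\bigl|\norm{p_i}-\norm{q_i}\bigr|\le C_1\delta\,(1+\norm{p_i}+\norm{q_i}).
\]
For a suitable constant $C_1$, every inactive comparison has answer $\sign(\norm{q_i}-\norm{p_i})$ for both hypotheses and all $\xi$. Let $r_i=\min\{\norm{p_i},\norm{q_i}\}$. The length of an item has density proportional to $r^{n-1}e^{-r^2/2}$, so
\[
\pr[i\text{ active}]\le C\delta,\qquad\pr[i\text{ active},\ r_i\le t]\le C\delta t^{2n-1}\quad(\delta\le t\le1).
\]
The event $\Omega_1$ that $r_i\ge\ell$ for all active $i$ thus fails with probability at most $Cm\delta\ell^{2n-1}\le C\zeta$. Since $2n-1>2$, summing over dyadic values of $t$ also gives
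\begin{equation}\label{eq:radii}
\E\bigl[r_i^{-2}\,1_{\{i\text{ active},\ r_i\ge\ell\}}\bigr]\le C\delta .
\end{equation}

\paragraph{The dependence graph.}
Call two items \emph{close} if their $\rho$-distance is at most $5\ell$. The directions of the items are uniform and independent of each other and of the lengths. So any $j$ prescribed closeness relations that form a forest on the items hold with probability at most $(C\ell^{n-1})^j$, conditionally on all lengths.

Call two active comparisons \emph{adjacent} if an item of one is close to an item of the other, and let $K_i$ be the connected component of $i$. Counting spanning trees gives, for active $i$ and $k\ge2$,
\[
\pr\bigl[\,|K_i|\ge k\bigm|\norm{p_i},\norm{q_i}\bigr]\le\frac{m^{k-1}}{(k-1)!}\,k^{k-2}\,(C\delta\ell^{n-1})^{k-1}\le(C\zeta)^{k-1}.
\]
For small $\zeta$ it follows that
\begin{equation}\label{eq:component}
\E\bigl[8^{|K_i|}\bigm|\norm{p_i},\norm{q_i}\bigr]\le16 .
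\end{equation}

Let $\Omega_2$ be the event that every nonempty set of active comparisons contains an item that is close to no other item of that set. Suppose this fails for some set. Start at one of its items, move to a close item, move to that item's partner in its comparison, and repeat. Stop when a move to a close item lands in a comparison already visited. The resulting loop consists of $k\ge1$ distinct active comparisons and $k$ closeness relations. These relations form a forest on the items: the first $k-1$ are disjoint, and the last starts at an item that appears in none of them. Hence
\[
\pr[\Omega_2^c]\le\sum_{k\ge1}2(2m)^k(C\delta\ell^{n-1})^k\le C\zeta .
\]

\paragraph{Revealing the answers in order.}
Fix items for which $\Omega_1$ and $\Omega_2$ hold. Repeatedly remove a comparison supplied by $\Omega_2$, and number the active comparisons in the reverse order of removal. Each comparison $i$ then has an item that is close neither to its partner nor to any item of an earlier comparison. Choose $e_{\alpha(i)}$ within distance $\ell$ of this item. The indices $\alpha(i)$ are distinct. For $h\in\{0,1\}$, put
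\[
W_i^h(\xi)=\frac1\delta\log\frac{N_\xi(q_i-x^h)}{N_\xi(p_i-x^h)} .
\]
This is an affine function of $\xi$, and its sign is the answer. By \eqref{eq:turn}, subtracting $x^1$ moves the direction of an active item by at most $2\epsilon/\ell\le\ell$. The definition of the bumps therefore gives the following facts, under both hypotheses.
\begin{itemize}
\item The coefficient of $\xi_{\alpha(i)}$ in $W_i^h$ is $\pm1$, with a sign that does not depend on $h$.
\item For $j\ne i$, the coefficient of $\xi_{\alpha(j)}$ lies in $[-1,1]$. It vanishes unless $j<i$ and $j$ is adjacent to $i$.
\end{itemize}
Also, since $\norm{\nabla\log N_\xi(z)}\le C/\norm z$, for every $\xi$ with entries in $[-1,1]$ we have
\[
|W_i^0(\xi)-W_i^1(\xi)|\le\eta_i:=\frac{C\epsilon}{\delta r_i}.
\]

Reveal all coefficients other than the $\xi_{\alpha(i)}$, and then reveal $W_1,W_2,\dots$ in order. Under either hypothesis, the past at step $i$ determines $\xi_{\alpha(j)}$ for $j<i$, and the conditional law of $W_i$ is a translate of the prior density.

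Consider a past that is possible under both hypotheses. Let $\xi^0,\xi^1$ be the two coefficient vectors it determines, with undetermined entries set to zero. The two translates differ by $\Delta_i=W_i^0(\xi^0)-W_i^1(\xi^1)$. Since the revealed values agree, $|\xi^0_{\alpha(j)}-\xi^1_{\alpha(j)}|=|\Delta_j|$ for $j<i$. Thus
\[
|\Delta_i|\le\eta_i+\sum_{j<i,\ j\in K_i}|\Delta_j|,\qquad\text{and by induction}\qquad|\Delta_i|\le\bar\Delta_i:=2^{|K_i|}\max_{j\in K_i}\eta_j .
\]
The bounds $\bar\Delta_i$ depend only on the items. Integrating out the $W_i$ from last to first shows that the two laws of the revealed variables have affinity
\[
\mathcal A\ge\prod_i(1-2\bar\Delta_i^2)_+\ge1-2\sum_i\bar\Delta_i^2\ge1-2\sum_i8^{|K_i|}\eta_i^2 .
\]

The revealed variables determine all the answers, and total variation is at most $\sqrt{2(1-\mathcal A)}$. By \eqref{eq:radii} and \eqref{eq:component},
\[
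\E\bigl[(1-\mathcal A)1_{\Omega_1\cap\Omega_2}\bigr]\le Cm\delta\,\frac{\epsilon^2}{\delta^2}=C\zeta^2 .
\]
The total variation distance between the two laws of the data is therefore at most $C\zeta$. We now fix $\zeta$ so that this is at most $1/2$.
\end{proof}

The same construction shows that the norm is harder to estimate than the point. At $x=0$, changing one coefficient $\xi_\alpha$ from $0$ to $1$ changes the shape of the unit ball by order $\delta\asymp m^{-2/(n+1)}$. It alters an answer only if some active item lies in the support of that bump, which has probability at most $Cm\delta\ell^{n-1}=C\zeta$.

\section{Discussion}

An ideal point can be found from random comparisons without learning how the user measures distance. In high dimension the cost rises from roughly $nR/\epsilon$ comparisons to $(nR/\epsilon)^2$, and a linear system attains this cost. In fixed dimension the error exponent changes from $1$ to $\frac12+\frac1{n+1}$.

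Several questions remain. We do not have a single sharp formula that connects the two regimes, and we have not optimized the dependence on $\kappa$ or shown that the dependence on $\beta$ is optimal. The estimator of Theorem~\ref{thm:fixedupper} searches a large net and obtains its test functions by compactness, so an efficient version would be useful. Finally, Lemma~\ref{lem:identity} has an analogue for other smooth item densities, but it requires the density to be known. It would be interesting to determine the cost of an unknown norm when the items come from a fixed catalog.

\begin{thebibliography}{99}\small
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem{abk} E.~Arias-Castro, C.~Berenfeld, and D.~Kane. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211.
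\bibitem{bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in \emph{J. Complexity}, 31, 2015.
\bibitem{br} N.~Baldin and M.~Rei\ss. Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.}, 126, 2016.
\bibitem{bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem{canal} G.~Canal, B.~Mason, R.~K. Vinayak, and R.~Nowak. One for all: Simultaneous metric and preference learning over multiple users. \emph{NeurIPS}, 2022. arXiv:2207.03609.
\bibitem{coombs} C.~H. Coombs. Psychological scaling without a unit of measurement. \emph{Psychol. Rev.}, 57, 1950.
\bibitem{cs} A.~Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B}, 87, 1992.
\bibitem{gayraud} G.~Gayraud. Estimation of functionals of density support. \emph{Math. Methods Statist.}, 6, 1997.
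\bibitem{jnr} K.~Jamieson, R.~Nowak, and B.~Recht. Query complexity of derivative-free optimization. \emph{NeurIPS}, 2012.
\bibitem{md} A.~K. Massimino and M.~A. Davenport. As you like it: Localization via paired comparisons. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:1802.10489.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
\bibitem{pv} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{sx} K.~Scheinberg and Z.~Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867.
\bibitem{shepard} R.~N. Shepard. Attention and the metric structure of the stimulus space. \emph{J. Math. Psychol.}, 1, 1964.
\bibitem{stoker86} T.~M. Stoker. Consistent estimation of scaled coefficients. \emph{Econometrica}, 54, 1986.
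\bibitem{stoker89} T.~M. Stoker. Tests of additive derivative constraints. \emph{Rev. Econom. Stud.}, 56, 1989.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wsv} Z.~Wang, G.~So, and R.~K. Vinayak. Metric learning from limited pairwise preference comparisons. arXiv:2403.19629.
\bibitem{xd} A.~Xu and M.~A. Davenport. Simultaneous preference and metric learning from paired comparisons. \emph{NeurIPS}, 2020. arXiv:2009.02302.
\end{thebibliography}

\appendix
\section{Supporting lemmas}\label{sec:app}

\begin{lemma}\label{lem:gauss}
Let $p\sim\mathcal N(0,I_n)$.
\begin{enumerate}
\item[(i)] If $1\le r<\infty$ and $g$ lies in the Gaussian Sobolev space $W^{1,r}$, then $\E|g-\E g|^r\le C_r\,\E\norm{\nabla g}^r$, where $C_r$ depends only on $r$.
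\item[(ii)] For all $x$ and $t$, $\pr[\norm{p-x}\le t]\le\pr[\norm p\le t]$. If $n\ge10$ and $0\le j\le8$, then $\E\norm{p-x}^{-j}\le Cn^{-j/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Maurey--Pisier inequality \cite{pisier}. The first claim of (ii) is Anderson's inequality \cite{anderson}. The second follows from it, Jensen's inequality, and the formula $\E\norm p^{-8}=1/((n-2)(n-4)(n-6)(n-8))$.
\end{proof}

For nonzero vectors, write $\bar z=z/\norm z$ and $\rho(z,w)=\min_\pm\norm{\bar z\pm\bar w}$. This is a metric on lines through the origin, and the triangle inequality gives
\begin{equation}\label{eq:turn}
\rho(z,z-y)\le2\norm y/\norm z .
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. For $\ell\le1/12$, define
\[
\chi_{e,\ell}(z)=\chi(\norm{\bar z-\bar e}/\ell)+\chi(\norm{\bar z+\bar e}/\ell).
\]
This function is even and takes values in $[0,1]$. It equals $1$ when $\rho(z,e)\le2\ell$ and $0$ when $\rho(z,e)\ge3\ell$. For $j=1,2$, its $j$th derivative on the unit sphere is bounded by $C\ell^{-j}$, with $C$ absolute.

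\begin{lemma}\label{lem:perturb}
Let $U$ be even, homogeneous of degree zero, and smooth away from the origin. Suppose that $|U|,\norm{\nabla U},\norm{\nabla^2U}\le t\le1$ on the unit sphere. Then $Q(z)=\norm z^2e^{U(z)}$ has a Lipschitz gradient and $\norm{\frac12\nabla^2Q-I}\le Ct$, with $C$ absolute. If $\kappa>1$ and $t$ is small in terms of $\kappa$ alone, then $\kappa^{1/4}\norm z\,e^{U(z)}$ is a norm in $\cS$.
\end{lemma}
\begin{proof}
Away from the origin,
\[
\nabla^2Q=e^U\bigl(2I+2z\nabla U^T+2\nabla Uz^T+\norm z^2(\nabla^2U+\nabla U\nabla U^T)\bigr).
\]
This is homogeneous of degree zero, and $\nabla Q$ extends continuously to the origin, which gives the first claim. Applied to $2U$, it shows that $N=\kappa^{1/4}\norm z\,e^U$ satisfies $\frac12\nabla^2(N^2)=\sqrt\kappa\,(I+O(t))$. So \eqref{eq:hess} holds for small $t$. The set $\{N^2\le1\}$ is then convex and symmetric, and $N$ is a norm.
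\end{proof}

\begin{lemma}\label{lem:ties}
Let $(x,N),(x',N')\in\ball\times\cG$. If $\norm{x-x'}\le\delta$ and $|N-N'|\le\delta$ on the unit sphere, then $\pr[F_{x,N}\ne F_{x',N'}]\le C\delta$, where $C$ depends only on $n$ and $\kappa$.
\end{lemma}
\begin{proof}
Put $T_1=N(p-x)$ and $T_2=N(q-x)$. Since $N'$ is $\sqrt\kappa$-Lipschitz,
\[
|N(p-x)-N'(p-x')|\le\delta\norm{p-x}+\sqrt\kappa\,\delta\le\delta\,(T_1+\sqrt\kappa),
\]
and likewise for $q$. A disagreement therefore requires $|T_1-T_2|\le\delta\,(T_1+T_2+2\sqrt\kappa)$. In polar coordinates, the independent variables $T_1,T_2$ have density
\[
t^{n-1}\int_{\norm u=1}\phi\bigl(x+tu/N(u)\bigr)\,N(u)^{-n}\,du\le Ce^{-ct^2}.
\]
Integrating in the coordinates $T_1\pm T_2$ gives the bound.
\end{proof}

\end{document}
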